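# Nonconvex Constraint-Coupled Optimization over Random Time-Varying Graphs via Primal Decomposition and Discrepancy Rounding

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ agents that minimize a sum of local costs under local constraints and $S$ coupling inequalities, while communicating over i.i.d. random graphs that are connected on average. For convex problems, Camisa, Farina, Notarnicola and Notarstefano proved that distributed primal decomposition recovers an optimal solution almost surely. We extend their theorem to arbitrary compact local sets and continuous functions. We keep Slater's condition and a sufficiently large penalty, and we assume that each agent solves the convexification of its own subproblem exactly. Almost surely, every limit point of our algorithm satisfies the local constraints, costs no more than the Lagrangian dual value, and exceeds each coupling constraint by $O(\sqrt S\,\Delta)$. Here $\Delta$ bounds the effect of one nonconvex agent on one constraint. The bound is independent of $N$ and vanishes for convex problems. With a suitable step-size, it is approached in polynomially many rounds with high probability. The earlier distributed guarantees known to us are linear in $S$, and no method that attains the dual value can improve on the order $\sqrt S$. Our constants are large and are not optimized.**

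## I. Introduction

Many cooperative tasks ask a group of devices to share a few scarce resources. Each device has its own decision, cost and constraints, and the decisions interact only through total resource consumption. When a device has on/off decisions, minimum operating levels or nonlinear dynamics, its local problem is not convex. The network may then find it very hard even to produce a feasible point.

The convex case is well developed. Building on [3], Camisa, Farina, Notarnicola and Notarstefano [1] let the agents trade resource allocations along randomly activated edges, exchanging only Lagrange multipliers. Their main result [1, Theorem 3.4] states that, almost surely, the cost converges to the optimum and all limit points are optimal. The journal version [2] allows nonuniform edge probabilities and gives sublinear rates. Later work obtains optimal rates for nonsmooth consensus problems on time-varying networks [4] and treats coupling constraints over digraphs [5]. All these results assume convexity.

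Without convexity, the standard tool is the Shapley–Folkman lemma. It provides a solution of the convexified problem in which only about $S$ agents need to be rounded [6]–[8]. This underlies the methods for mixed-integer linear programs in [9], which uses a coordinator, and in [10], [11], which are distributed. The closest to our work is [11], which is based on primal decomposition. Under uniqueness assumptions on the convexified problem, these methods obtain feasibility by tightening each constraint by a multiple of a single-agent quantity. That quantity differs among the papers and can be smaller than our $\Delta$, but the multiple is in general $S$.

Discrepancy theory shows that rounding errors can be made to cancel. Existence results are given in [12]–[16], and centralized algorithms in [17]–[21]. We borrow two ideas from this literature. The first is to fix a constant fraction of the remaining variables at a time [12]. The second, due to Eldan and Singh [19] and related to [18], is to do so by optimizing a random linear objective. Centralized rounding within a logarithmic factor of hereditary discrepancy appears in [20], and rounding that respects a cost in [21]. These algorithms need all candidate solutions in one place.

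Our contribution is to remove convexity from the theorem of [1], with a constraint violation of the optimal order $\sqrt S$. No uniqueness or linearity is assumed, and the agents exchange only multipliers and one scalar. For sparse coupling, the dependence on $S$ is polylogarithmic. The rounding is performed by the iteration of [1] itself, run with random costs and a penalty that is gradually lowered. A small penalty confines the multipliers to a small set. A counting argument shows that such multipliers can offset only part of the random costs, so the remaining variables move to their bounds. We do not improve the known rates for convex problems.

Section II states the problem and defines the violation bound. Section III presents the algorithm and the main theorem, which is proved in Section IV. Section V gives a matching lower bound.

## II. Optimization Set-up and Preliminaries

### A. Nonconvex Constraint-Coupled Optimization

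A network of $N\ge2$ agents faces the problem

$$
\begin{aligned}
\min_{x_1,\dots,x_N}\ &\sum_{i=1}^N f_i(x_i)\\
\text{subj. to }\ &\sum_{i=1}^N g_i(x_i)\le \mathbf 0,\qquad x_i\in X_i,\quad i=1,\dots,N,
\end{aligned}\tag{1}
$$

where $g_i$ takes values in $\mathbb R^S$ and only agent $i$ knows $(X_i,f_i,g_i)$. Vector inequalities are componentwise. The optimal cost is $f^\star$, with $f^\star=+\infty$ if (1) is infeasible.

*Assumption 2.1:* Each $X_i\subset\mathbb R^{n_i}$ is nonempty and compact, and $f_i,g_i$ are continuous on it. □

Fix $B\ge1$ such that $|f_i|\le B$ and $\|g_i\|_\infty\le B$ on $X_i$ for all $i$. A *lottery* $\pi_i$ is a finitely supported probability distribution on $X_i$. Its support points are called *atoms*, and $f_i(\pi_i)$, $g_i(\pi_i)$ denote expectations. Replacing points by lotteries in (1) gives the *convexified problem*.

*Assumption 2.2:* There are lotteries $\bar\pi_i$ with $\sum_i g_i(\bar\pi_i)<\mathbf 0$. □

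Slater's condition for (1) implies this assumption. Problem (1) and its convexification have the same dual function,

$$q(\mu)=\sum_i\min_{x\in X_i}\big(f_i(x)+\mu^\top g_i(x)\big),\qquad \mu\ge\mathbf 0 .$$

By convex duality, $q$ has a maximizer $\mu^\star$, and $q^\star=q(\mu^\star)$ is the optimal cost of the convexified problem. In particular, $q^\star\le f^\star$.

### B. Relaxation and Primal Decomposition

We will apply the relaxation of [1], [3] to several problems, so we state it for generic data. Let $K_i\subset\mathbb R\times\mathbb R^d$ be nonempty compact convex sets of cost–resource pairs, and let $P>0$ be a penalty. The relaxed problem is

$$v^\star=\min\Big\{\sum_i\varphi_i+P\rho\ :\ (\varphi_i,\gamma_i)\in K_i,\ \sum_i\gamma_i\le\rho\mathbf 1,\ \rho\ge0\Big\}.\tag{2}$$

Given an allocation $y_i\in\mathbb R^d$, the subproblem of agent $i$ is

$$p_i(y_i)=\min\big\{\varphi_i+P\rho_i\ :\ (\varphi_i,\gamma_i)\in K_i,\ \gamma_i\le y_i+\rho_i\mathbf 1,\ \rho_i\ge0\big\}.\tag{3}$$

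Its resource constraint is strictly feasible for large $\rho_i$, and therefore has a Lagrange multiplier $\mu_i$. Every such multiplier satisfies

$$\mu_i\ge\mathbf 0,\qquad\|\mu_i\|_1\le P,\qquad-\mu_i\in\partial p_i(y_i).\tag{4}$$

The convexified problem corresponds to

$$K_i=\operatorname{conv}\{(f_i(x),g_i(x)):x\in X_i\}.\tag{5}$$

By Carathéodory's theorem, a solution of (3) is then represented by a lottery with at most $S+2$ atoms. We assume that the local solver returns such a lottery together with a multiplier.

Call agent $i$ *convex* if $X_i$, $f_i$ and the components of $g_i$ are convex. By Jensen's inequality, a convex agent can replace a lottery by its mean. We let it return this single atom, so that (3) is exactly the subproblem of [1].

### C. The Violation Bound

Call a deterministic set $D\subseteq[-2B,2B]^S$ *admissible* if it contains $g_i(x)-g_i(x')$ whenever $x,x'$ are atoms of one lottery returned by an agent $i$. One admissible choice consists of $\mathbf 0$ and the sets $g_i(X_i)-g_i(X_i)$ of the nonconvex agents. Fix an admissible $D$ and define

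$$\Delta=\sup_{a\in D}\|a\|_\infty,\qquad H(l)=\sup_{a_1,\dots,a_l\in D}\ \min_{\chi\in\{\pm1\}^l}\Big\|\sum_{j=1}^l\chi_ja_j\Big\|_\infty .$$

Our violation bound is

$$\Gamma=\min\Big\{(S+1)\Delta,\ \ 5120\sum_{l=1}^{S+1}\frac{H(l)}{l}\Big\}.\tag{6}$$

The algorithm does not use $D$, $\Delta$ or $\Gamma$.

*Lemma 2.3:* There is an absolute constant $C_0$ such that:

(i) $\Gamma\le C_0\sqrt S\,\Delta$;

(ii) if every vector of $D$ has at most $\kappa$ nonzero entries, then $\Gamma\le C_0\sqrt\kappa\,\ln^{3/2}(2S)\,\Delta$.

If all agents are convex, then $D=\{\mathbf 0\}$ is admissible and gives $\Gamma=0$.

*Proof:* By Spencer's theorem [12], [13], any $l\le S$ vectors in $[-1,1]^S$ have a signed sum of sup-norm $O(\sqrt{l\ln(2S/l)})$. Moreover, $H(S+1)\le(S+1)\Delta$ and

$$\sum_{l=1}^S\sqrt{\frac{\ln(2S/l)}{l}}\le\sqrt S\int_0^1\sqrt{\frac{\ln(2/x)}{x}}\,dx=O(\sqrt S).$$

This proves (i). By Banaszczyk's theorem [14], any finite family in the Euclidean unit ball of $\mathbb R^S$ has a signed sum of sup-norm $O(\sqrt{\ln(2S)})$. In case (ii) this gives $H(l)=O(\Delta\sqrt{\kappa\ln(2S)})$, and it remains to sum over $l$. The last claim holds because convex agents return a single atom. ■

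## III. Distributed Primal Decomposition with Rounding

### A. Random Time-Varying Communication Model

At round $t$, the agents communicate over an undirected graph $\mathcal G^t$ with Laplacian $L^t$. The neighbors of agent $i$ form the set $\mathcal N_i^t$.

*Assumption 3.1:* The graphs $\mathcal G^t$ are identically distributed, and each is independent of all earlier graphs and local computations. The edges that appear with positive probability form a connected graph. □

This covers the models of [1] and [2]. We write $\bar L=\mathbb E L^t$ and denote its second smallest eigenvalue by $\lambda>0$.

### B. Distributed Algorithm Description

We call the scheme of [1] the *basic iteration*. It starts from allocations with $\sum_iy_i^0=\mathbf 0$. At each round, agent $i$ solves (3) at $y_i^t$, obtains a multiplier $\mu_i^t$, and sets

$$y_i^{t+1}=y_i^t+\alpha^t\sum_{j\in\mathcal N_i^t}(\mu_i^t-\mu_j^t).\tag{7}$$

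Our algorithm runs one copy of this iteration on the convexified problem. In parallel, on the same links, it repeatedly converts the current lotteries into points. A conversion consists of *trials*, each of which tries to remove atoms by moving probability between them. The accuracy parameter $k\ge8$ is a power of two.

---

**Procedure** Trial$(P,k)$, at agent $i$

1. Group the atoms of the current lottery into $m_i$ disjoint pairs, leaving at most one atom unpaired. For a pair $h$ with atoms $x_h,x_h'$ and weights $w_h,w_h'$, draw an independent uniform sign $\xi_h$ and set
$$a_h=g_i(x_h)-g_i(x_h'),\qquad c_h=f_i(x_h)-f_i(x_h'),\qquad b_h=(a_h,\,kc_h).$$

2. Starting from zero allocations, run $T=k^{18}$ rounds of the basic iteration with penalty $P$, step-sizes $1,2^{-2/3},3^{-2/3},\dots$, and data
$$K_i=\Big\{\Big(-\sum_h\xi_hu_h,\ \sum_hu_hb_h\Big):u_h\in[-w_h,w_h']\Big\}.$$
The sums run over the pairs of agent $i$ and are zero if it has none. Let $(u_h)_h,\rho_i$ solve (3) at the final allocation.

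3. Move each $u_h$ that is within $1/k$ of an endpoint of its interval to the nearest endpoint. Call these pairs *closed*, and let $\ell_i$ be their number.

4. Set $z_i=\ell_i$ in a *preliminary* trial and $z_i=8\ell_i-m_i$ in a *regular* trial. Run $T$ rounds of
$$z_i\leftarrow z_i-\frac1k\sum_{j\in\mathcal N_i^t}(z_i-z_j).$$

5. If $z_i>1/(2k)$, *accept*: replace the weights of each pair by $w_h+u_h$ and $w_h'-u_h$, and delete atoms of weight zero. Otherwise keep the lottery.

---

**Procedure** Round$(k)$, at agent $i$

1. Perform a batch of $k$ preliminary trials with $P=k$.
2. For $P=k,\ k/2,\ k/4,\dots,1/k$, perform a batch of $k$ regular trials with penalty $P$.
3. Return an atom of largest weight.

---

**Algorithm** Primal Decomposition with Rounding

**Initialization:** $y_i^0$ with $\sum_iy_i^0=\mathbf 0$, and any $x_i^0\in X_i$.

**Evolution:** Run the basic iteration with data (5), penalty $M$ and step-sizes $\alpha^t$. Denote its local solutions by $(\pi_i^t,\rho_i^t)$.

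In parallel, execute Round$(8)$, Round$(16)$, Round$(32),\dots$ one after the other. Each call works on a copy of the lotteries $\pi_i^t$ taken when it starts.

**Output:** $x_i^t$ is the point returned by the last completed call, or $x_i^0$ if there is none.

---

The agents never transmit atoms, costs or constraint sets. They need not know $N$ or $\lambda$. Each local problem in a trial is a linear program with $O(S)$ variables and constraints.

*Assumption 3.2:* The step-sizes $\alpha^t\ge0$ satisfy $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. □

*Theorem 3.3:* Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and let $M>\|\mu^\star\|_1$. Then, almost surely:

(i) $\sum_i\big(f_i(\pi_i^t)+M\rho_i^t\big)\to q^\star$ and $\sum_i\rho_i^t\to0$;

(ii) every limit point $(x_1,\dots,x_N)$ of the outputs satisfies $x_i\in X_i$ for all $i$, and

$$\sum_if_i(x_i)\le q^\star\le f^\star,\qquad\sum_ig_i(x_i)\le\Gamma\mathbf 1 .$$

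Suppose in addition that $y_i^0=\mathbf 0$ and $\alpha^t=(t+1)^{-2/3}$. Then there is a number $c$, bounded by a polynomial in $N$, $S$, $B$, $M$, $1/\lambda$ and $1/(M-\|\mu^\star\|_1)$, such that:

(iii) for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,

$$\sum_if_i(x_i^t)\le q^\star+\varepsilon,\qquad\sum_ig_i(x_i^t)\le(\Gamma+\varepsilon)\mathbf 1\qquad\text{for all }t\ge(c/\varepsilon)^{20}.\quad\square$$

If all agents are convex, the lotteries are points, rounding changes nothing, $q^\star=f^\star$ and $\Gamma=0$. Part (i), together with $\sum_ig_i(\pi_i^t)\le\sum_i\rho_i^t\mathbf 1$, then gives both conclusions of [1, Theorem 3.4].

Part (iii) separates the method from exhaustive search, and we have not tried to reduce its exponent. It counts communication rounds. The effort needed to solve a convexified local subproblem depends on the agent's own data.

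Exact feasibility follows by tightening the constraints, as in [9]–[11]. A margin of order $\sqrt S\,\Delta$ now suffices.

*Corollary 3.4:* Let $\sigma>0$, and let one agent add $\sigma\mathbf 1$ to its function $g_i$. Suppose that the tightened problem, with dual solution $\mu_\sigma$, satisfies the hypotheses of Theorem 3.3, and that $\sigma>\Gamma$ for a set $D$ admissible for it. Then, almost surely, the outputs are feasible for (1) from some finite time on, and

$$\limsup_{t\to\infty}\sum_if_i(x_i^t)\le f^\star+\sigma\|\mu_\sigma\|_1 .\quad\square$$

## IV. Algorithm Analysis

We first analyze the basic iteration for an arbitrary penalty. We then show that trials remove atoms, and finally add up the violation that they cause.

### A. The Basic Iteration with an Arbitrary Penalty

Let $p(y)=\sum_ip_i(y_i)$ and $Y=\{y:\sum_iy_i=\mathbf 0\}$. The update (7) keeps $y^t$ in $Y$. For $y\in Y$, the solutions of (3) form a feasible point of (2), with $\rho=\sum_i\rho_i$ and cost $p(y)$.

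Conversely, let $(\varphi_i^\star,\gamma_i^\star)_i,\rho^\star$ solve (2). The allocations

$$y_i^\star=\gamma_i^\star-\frac1N\sum_j\gamma_j^\star\tag{8}$$

and the choice $\rho_i=\rho^\star/N$ show that $p(y^\star)\le v^\star$. Hence $\min_Yp=v^\star$. We write $e^t=p(y^t)-v^\star\ge0$.

The next lemma is not new in substance. Part (i) follows the approach of [1], [2]. Part (ii) is a last-iterate estimate of the kind in [23], [24], proved with a Moreau envelope as in [25].

*Lemma 4.1:* Let Assumption 3.1 hold and let $P>0$.

(i) Under Assumption 3.2, $e^t\to0$ almost surely.

(ii) Suppose that $y^0=\mathbf 0$, $\alpha^t=(t+1)^{-2/3}$, and $\|\gamma\|_\infty\le G$ for all $(\varphi,\gamma)\in\bigcup_iK_i$. Then, for $T\ge1$,

$$\mathbb E\,e^T\le\frac{NdG^2+9N^3P^2}{2\lambda T^{1/3}} .$$

*Proof:* Let Laplacians act blockwise, and equip $Y$ with the inner product $\langle v,w\rangle_*=v^\top\bar L^\dagger w$. By (4) and $\|L^t\|\le N$,

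$$\|L^t\mu^t\|_*^2\le C^2:=N^3P^2/\lambda .$$

For $w\in Y$ we have $\langle\bar L\mu,w\rangle_*=\mu^\top w$. In particular, $p$ is $C$-Lipschitz on $Y$ in this norm.

Let $\mathbb E_t$ denote expectation conditional on everything that precedes $\mathcal G^t$. For any $v\in Y$ determined by this information, (7) and the subgradient inequality give

$$\mathbb E_t\|y^{t+1}-v\|_*^2\le\|y^t-v\|_*^2-2\alpha^t\big(p(y^t)-p(v)\big)+(\alpha^t)^2C^2.\tag{9}$$

(i) Apply the supermartingale convergence theorem [26] to (9), for each $v$ in a countable dense subset of the minimizers. Almost surely, $\sum_t\alpha^te^t<\infty$ and $\|y^t-v\|_*$ converges for all these $v$. By density, it converges for every minimizer $v$. Since $\sum_t\alpha^t=\infty$, we have $\liminf_te^t=0$. The bounded sequence $y^t$ therefore has a minimizer as a limit point, and converges to it.

(ii) Put $s_T=T^{-2/3}$ and $s_t=s_{t+1}+\alpha^t$ for $t<T$. Define

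$$\Phi_t=\min_{v\in Y}\Big\{p(v)+\frac{\|y^t-v\|_*^2}{2s_t}\Big\},$$

and let $v^t$ be the minimizer. Its optimality condition gives $p(y^t)-p(v^t)\ge\|y^t-v^t\|_*^2/s_t$. Use $v^t$ as a candidate in $\Phi_{t+1}$. By (9) and $1-2\alpha^t/s_t\le s_{t+1}/s_t$,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\frac{(\alpha^t)^2C^2}{2s_{t+1}}.$$

Since $s_{t+1}\ge(T-t)T^{-2/3}$,

$$\sum_{t<T}\frac{(\alpha^t)^2}{s_{t+1}}\le\frac{T^{2/3}}{T+1}\sum_{j=1}^Tj^{-1/3}\Big(\frac1j+\frac1{T+1-j}\Big)\le 8T^{-1/3}.$$

The last step uses the rearrangement inequality and $\sum_jj^{-4/3}\le4$.

By (8), $\|y^\star\|_*^2\le NdG^2/\lambda$. As $s_0\ge T^{1/3}$, this gives $\Phi_0\le v^\star+NdG^2/(2\lambda T^{1/3})$. The Lipschitz property gives $p(y^T)\le\Phi_T+C^2s_T/2$. Combining these estimates proves the claim. ■

### B. Small Penalties Force Atoms to Disappear

Fix a trial, and let $m=\sum_im_i$ be the total number of pairs. From now on, sums over $h$ run over all pairs in the network. Problem (2) becomes

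$$\min_{u,\ \rho\ge0}\ -\sum_h\xi_hu_h+P\rho\quad\text{subj. to}\quad\sum_hu_hb_h\le\rho\mathbf 1,\quad u_h\in[-w_h,w_h'].\tag{10}$$

Step 2 returns a feasible point $(u,\rho)$ of cost $v^\star+e^T$. Call the trial *accurate* if both of the following hold:

- $e^T\le1/((S+2)k)$;
- step 4 ends with every $z_i$ at distance less than $1/(2k)$ from the initial average.

Assume $k\ge N$. The initial sum of the $z_i$ is an integer, so their average is either at most $0$ or at least $1/k$. In an accurate trial, all agents therefore make the same decision. They accept a preliminary trial exactly when some pair is closed. They accept a regular trial exactly when more than $m/8$ pairs are closed.

Define

$$\nu(P)=\#\big\{l\in\{1,\dots,S+1\}:\ l\le2P\,H(l)\big\}.$$

We will use the Sauer–Shelah lemma [27], in a way reminiscent of Elton's argument [22]. A family of sign vectors on a finite set $F$ *shatters* $I\subseteq F$ if its restrictions to $I$ include all sign vectors on $I$. If it shatters no set of size greater than $\nu$, then it has at most $\sum_{j\le\nu}\binom{|F|}j$ members.

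*Lemma 4.2:* Let $k\ge N$. Consider either a preliminary trial with $m>S+1$ or a regular trial with $m>20\nu(P)$. There is a set of sign vectors $\xi$, determined before the signs are drawn and of probability at least $0.03$, on which the trial is accepted whenever it is accurate.

*Proof:* Let $\Lambda=\{\mu\in\mathbb R^{S+1}:\mu\ge\mathbf 0,\ \|\mu\|_1\le P\}$. By linear programming duality, there is $\mu\in\Lambda$ such that

$$v^\star=\sum_h\min_{u\in[-w_h,w_h']}r_hu,\qquad r_h:=\mu^\top b_h-\xi_h .$$

The point returned by step 2 satisfies $P\rho\ge\mu^\top\sum_hu_hb_h$, so $\sum_hr_hu_h\le v^\star+e^T$. Thus $|r_h|$ times the distance from $u_h$ to its nearest endpoint is at most $e^T$. In an accurate trial, it follows that

$$|r_h|\ge\frac1{S+2}\quad\Longrightarrow\quad\text{pair }h\text{ is closed}.\tag{11}$$

*Preliminary trial.* Any $S+2$ of the vectors $b_h$ are linearly dependent. Choose $\theta$ with at most $S+2$ nonzero entries such that $\|\theta\|_\infty=1$ and $\sum_h\theta_hb_h=\mathbf 0$. Then $\sum_h\theta_hr_h=-\sum_h\theta_h\xi_h$.

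Flipping a sign at which $|\theta_h|=1$ changes the last sum by $2$. Its absolute value is therefore at least $1$ for at least half of the sign vectors. For those vectors, (11) closes a pair.

*Regular trial.* Call a sign vector $\chi$ on a set $F$ of pairs *realizable* if some $\mu'\in\Lambda$ satisfies

$$\chi_h\,\mu'^\top b_h\ge\tfrac12\qquad\text{for all }h\in F.$$

We claim that the realizable vectors on $F$ shatter no set larger than $\nu(P)$.

Let $I$ be shattered. The vectors $b_h$, $h\in I$, are linearly independent, because the signs of the coefficients in a linear dependence could not be realized. Hence $|I|\le S+1$.

Now let $1\le l\le|I|$, and take $J\subseteq I$ of size $l$. Choose signs on $J$ with $\|\sum_{h\in J}\chi_ha_h\|_\infty\le H(l)$. After reversing all of them if necessary, we also have $\sum_{h\in J}\chi_hc_h\le0$. Every coordinate of $\sum_{h\in J}\chi_hb_h$ is then at most $H(l)$. These signs are realized by some $\mu'\in\Lambda$, so

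$$\frac l2\le\mu'^\top\sum_{h\in J}\chi_hb_h\le P\,H(l).$$

Thus each $l\le|I|$ is counted in $\nu(P)$, which proves the claim.

Call $\xi$ *bad* if its restriction to some $F$ with $|F|\ge7m/8$ is realizable. Let $\eta$ be the binary entropy, and recall that $\sum_{j\le\beta m}\binom mj\le2^{\eta(\beta)m}$ for $\beta\le1/2$. There are at most $2^{\eta(1/8)m}$ choices of $F$. By the claim and $\nu(P)<m/20$, each carries at most $2^{\eta(1/20)m}$ realizable vectors. Since $\eta(1/8)+\eta(1/20)<0.83$ and $m\ge1$,

$$\Pr(\xi\text{ is bad})\le2^{0.83m-7m/8}\le2^{-0.045}<0.97 .$$

If $\xi$ is not bad, then more than $m/8$ pairs satisfy $\xi_h\mu^\top b_h<1/2$. For these pairs, $|r_h|=|1-\xi_h\mu^\top b_h|>1/2$, so (11) closes them. ■

### C. Total Error of the Rounding Procedure

In this subsection, $c$ denotes a quantity bounded by a polynomial in $N$, $S$, $B$ and $1/\lambda$. It may change from line to line, and it does not depend on $k$.

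*Proposition 4.3:* Let Assumptions 2.1 and 3.1 hold. Suppose that Round$(k)$ starts from lotteries $\pi_i$ returned by the local solvers. Conditionally on the past, with probability at least $1-c/k$, it returns points satisfying

$$\sum_if_i(x_i)\le\sum_if_i(\pi_i)+\frac ck,\qquad\sum_ig_i(x_i)\le\sum_ig_i(\pi_i)+\Big(\Gamma+\frac ck\Big)\mathbf 1 .$$

*Proof:* Let $n$ be the current total number of atoms minus $N$. Both $n$ and $m$ are nonincreasing during the call, and

$$m\le n\le2m,\qquad n\le n_0:=N(S+1).$$

We may assume $k\ge\max\{100n_0,5B\}$, since otherwise the claim is vacuous for a suitable $c$.

*Step 1: all trials are accurate with high probability.* The variables of one agent satisfy $\sum_h|u_h|\le1$. Lemma 4.1(ii) thus applies with $d=S+1$, $G=2Bk$ and $P\le k$. It gives $\mathbb E\,e^T\le c/k^4$. By Markov's inequality, the first accuracy condition fails with probability at most $c/k^3$.

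Since $k\ge N$, we have $(I-L^t/k)^2\preceq I-L^t/k$. Each round of step 4 therefore multiplies the expected squared distance to the average by at most $1-\lambda/k$. Initially $|z_i|\le4(S+2)$. Hence the second condition fails with probability at most

$$4k^2\cdot16N(S+2)^2e^{-\lambda T/k}\le c/k^3 .$$

There are $k(2\log_2k+2)\le k^2$ trials. All of them are accurate with probability at least $1-c/k$.

*Step 2: every batch reaches its target.* Define the target of the preliminary batch as $m\le S+1$, and that of the regular batch with penalty $P$ as $m\le20\nu(P)$. Call a trial *lucky* if its target already holds at its start, or if its signs belong to the set of Lemma 4.2.

Given the past, each trial is lucky with probability at least $0.03$. The number of lucky trials in a batch therefore stochastically dominates a binomial variable with parameters $k$ and $0.03$. By Hoeffding's inequality, it exceeds $k/100\ge n_0$ except with probability $e^{-k/1250}$. There are at most $k$ batches. Thus, with probability at least $1-c/k$, all trials are accurate and every batch has more than $n_0$ lucky trials. We work on this event.

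If a batch missed its target, each of its lucky trials would be accepted and would delete an atom. This is impossible, since at most $n_0$ atoms can be deleted. So every target is reached.

Moreover, $H(l)\le l\Delta\le2Bl$ and $k>4B$ give $\nu(1/k)=0$. After the last batch, every agent therefore has exactly one atom.

*Step 3: the error of one accepted trial.* The point $(u,\rho)=(\mathbf 0,0)$ is feasible in (10), so $v^\star\le0$. An accepted trial has $m\ge1$, and hence

$$P\rho\le e^T+\sum_h|u_h|\le2m.\tag{12}$$

By the constraint in (10), the transfers computed in step 2 raise each coordinate of the total expected resource by at most $\rho$. They raise the total expected cost by at most $\rho/k$.

Closing a pair changes these quantities by at most a further $2B/k$, and it deletes an atom. Over the whole call, these corrections total at most $2Bn_0/k$.

*Step 4: summation.* At most $n_0$ preliminary trials are accepted. By (12), their values of $\rho$ sum to at most $2n_0^2/k$.

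Consider a regular batch with penalty $P$, and let $n_P$ be the value of $n$ at its start. An accepted trial with $m$ pairs deletes more than $m/8$ atoms. The values of $m$ over the accepted trials therefore sum to at most $8n_P$, and those of $\rho$ to at most $16n_P/P$.

For $P=k$ we use $n_P\le n_0$. For $P<k$, the target of the preceding batch gives $n_P\le40\nu(2P)$. Exchanging the order of summation and summing a geometric series,

$$\sum_P\frac{\nu(2P)}P=\sum_{l=1}^{S+1}\ \sum_{P:\ 4PH(l)\ge l}\frac1P\le8\sum_{l=1}^{S+1}\frac{H(l)}l .$$

Consequently,

$$\sum_{\text{accepted trials}}\rho\ \le\ \frac{2n_0^2+16n_0}k+5120\sum_{l=1}^{S+1}\frac{H(l)}l.\tag{13}$$

The right-hand side is at most $c$, so Step 3 gives the cost bound. It also gives the resource bound with the second term of (6).

Finally, the preliminary batch raises each resource by at most $c/k$. After it, at most $S+1$ agents have more than one atom. Each of them ends at one of these atoms, which changes each resource by at most $\Delta$. This gives the resource bound with the first term of (6). ■

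*Remark 4.4:* The constant in (6) is large, so the second term is the smaller one only for very large $S$. For moderate $S$, one can stop after the preliminary batch and sample the lotteries independently, as in randomized rounding [28]. Sampling preserves the expected cost. If the batch reached its target, at most $S+1$ agents make a random choice. By Hoeffding's inequality, with probability at least $1-\delta$, sampling then raises every resource by at most $\Delta\sqrt{(S+1)\ln(S/\delta)/2}$. □

### D. Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3:* Consider (2) with data (5) and $P=M$. Every feasible point, represented by lotteries, satisfies

$$q^\star\le\sum_i\big(f_i(\pi_i)+\mu^{\star\top}g_i(\pi_i)\big)\le\sum_if_i(\pi_i)+\|\mu^\star\|_1\rho .$$

A solution of the convexified problem is feasible with $\rho=0$. Hence $v^\star=q^\star$, and

$$\sum_if_i(\pi_i^t)\le q^\star+e^t,\qquad\sum_ig_i(\pi_i^t)\le\sum_i\rho_i^t\mathbf 1,\qquad\sum_i\rho_i^t\le\frac{e^t}{M-\|\mu^\star\|_1}.\tag{14}$$

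Lemma 4.1(i) now proves (i).

The failure probabilities in Proposition 4.3 are summable over $k=8,16,32,\dots$. By the Borel–Cantelli lemma, almost surely only finitely many calls fail. Together with (14), this gives

$$\limsup_t\sum_if_i(x_i^t)\le q^\star,\qquad\limsup_t\max_s\Big[\sum_ig_i(x_i^t)\Big]_s\le\Gamma .$$

Part (ii) follows because the sets $X_i$ are closed and the functions are continuous.

For (iii), allow $c$ to depend polynomially also on $M$ and $1/(M-\|\mu^\star\|_1)$. For $k\ge16$, Round$(k)$ starts at a deterministic time $t\ge(k/2)^{18}$. At that time, Lemma 4.1(ii) and Markov's inequality give $\Pr(e^t>1/k)\le c/k$. By (14) and Proposition 4.3, the output of the call has cost at most $q^\star+c/k$ and violation at most $\Gamma+c/k$, except with probability $c/k$.

Let $k_0\ge16$ be the smallest power of two with $k_0\ge2c/\varepsilon$. The failure probabilities of all calls with $k\ge k_0$ sum to at most $\varepsilon$. Round$(k)$ takes at most $2k^{20}$ rounds, so Round$(k_0)$ is complete by time $4k_0^{20}$. Enlarging $c$ proves (iii). ■

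*Proof of Corollary 3.4:* The dual value of the tightened problem is

$$q(\mu_\sigma)+\sigma\|\mu_\sigma\|_1\le f^\star+\sigma\|\mu_\sigma\|_1 .$$

By Theorem 3.3(ii), almost surely every limit point has at most this cost. In terms of the original functions, it also satisfies $\sum_ig_i(x_i)\le(\Gamma-\sigma)\mathbf 1<\mathbf 0$. Both claims follow by compactness. ■

## V. Worst-Case Example

The following mixed-integer linear program shows that the order of the violation cannot be reduced. It adapts the standard lower-bound construction for discrepancy.

Take $a_1,\dots,a_l\in\mathbb R^r$, and let $S=2r$ and $N=l+1$. For $j\le l$, set

$$X_j=\{-1,1\},\qquad f_j=0,\qquad g_j(x)=\tfrac x2(a_j,-a_j).$$

The last agent sells extra capacity. It has $X_N=[0,R]$, $f_N(x)=x$ and $g_N(x)=-x\mathbf 1$, where $R>\sum_j\|a_j\|_\infty$.

*Proposition 5.1:* This problem satisfies Assumptions 2.1 and 2.2, and the set $D=\{\mathbf 0\}\cup\{\pm(a_j,-a_j):j\le l\}$ is admissible. Every point of $\prod_iX_i$ with cost at most $q^\star+\varepsilon$ violates some coupling constraint by at least

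$$\frac12\min_{\chi\in\{\pm1\}^l}\Big\|\sum_j\chi_ja_j\Big\|_\infty-\varepsilon .$$

*Proof:* Any point with $x_N=R$ is strictly feasible. The last agent is convex, so $D$ is admissible. Uniform lotteries on $\{-1,1\}$, together with $x_N=0$, are feasible for the convexified problem and have zero cost. Costs are nonnegative, so $q^\star=0$. A point of cost at most $\varepsilon$ has $x_N\le\varepsilon$, and its largest constraint value is $\frac12\|\sum_jx_ja_j\|_\infty-x_N$. ■

Let $l=r$ be a power of two, and let the $a_j$ be the columns of the Sylvester–Hadamard matrix. Then $\Delta=1$. Every signed sum has Euclidean norm $r$, and hence sup-norm at least $\sqrt r$. For an arbitrary $S\ge2$, take the largest such $r$ with $2r\le S$ and repeat constraints as needed. Since $r>S/4$, every point of cost at most $q^\star$ has violation at least $\sqrt S\,\Delta/4$. Thus Theorem 3.3(ii), with Lemma 2.3(i), is optimal up to an absolute constant.

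The bound (6) is also close to optimal for each class of two-sided constraints. Suppose that $D$ is symmetric, contains $\mathbf 0$, and consists of vectors of the form $(a,-a)$. By Proposition 5.1, no guarantee valid for all problems with this admissible set can be smaller than $\frac12\max_{l\le S+1}H(l)$. The value of $\Gamma$ exceeds this by a factor of at most $O(\ln(2S))$.

The Hadamard example also explains why the rounding must be coordinated. For $S=2r$, the convexified problem has a unique solution, and its optimal allocation is $y=\mathbf 0$. At this allocation, both signs are optimal in the nonconvex version of each binary agent's subproblem. If all these agents choose $+1$, the first constraint is violated by $S/4$.

## VI. Conclusions

We extended the almost sure primal recovery theorem of [1] to nonconvex problems with compact local sets and continuous data, assuming exact solution of the convexified subproblems. Over i.i.d. random graphs, the limit points cost no more than the dual value and violate the coupling constraints by $O(\sqrt S\,\Delta)$. This order is the best possible at that cost. When the problem tolerates a tightening of the same order, the outputs become feasible in finite time. Reducing the constant in (6) and the degree of the round complexity to practical sizes remains open.
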